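# STRONG CONVERGENCE OF FISTA FOR PROXIMAL SPLIT FEASIBILITY PROBLEMS WITH FINITELY MANY CONVEX POLYNOMIAL OR $L^p$ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*We study solvable proximal split feasibility problems in Hilbert spaces whose data are described by arbitrary linear equations and finitely many convex polynomial or $L^p$ inequalities, $1<p<\infty$. We prove that FISTA, with its original parameters and backtracking, converges strongly on all of them. No anchor, constraint qualification or knowledge of the operator norm is needed. For a fixed step, and either Chambolle–Dossal momentum or a consistent split feasibility problem, we bound the quadratic variation of the iterates independently of the dimension and the operator. We also give a problem with infinitely many inequalities on which the unaccelerated method always converges strongly but FISTA does not.*

**Keywords:** proximal split feasibility problem, FISTA, strong convergence, convex polynomial, quadratic variation.

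**MSC2020:** 47J25, 65K05, 90C25.

## 1. Introduction

Throughout, $\mathcal A\colon\mathcal H_1\to\mathcal H_2$ is a bounded linear operator between real Hilbert spaces, $\varphi$ and $\psi$ are proper lower semicontinuous convex functions on $\mathcal H_1$ and $\mathcal H_2$, and $\lambda>0$. The Moreau envelope
$$\psi_\lambda(x)=\min_u\Big\{\psi(u)+\frac1{2\lambda}\|u-x\|^2\Big\}$$
has its minimum attained at $\mathrm{prox}_{\lambda\psi}x$, and $\nabla\psi_\lambda=\lambda^{-1}(I-\mathrm{prox}_{\lambda\psi})$. The proximal split feasibility problem is
$$\min_{x\in\mathcal H_1}\ \{\varphi(x)+\psi_\lambda(\mathcal Ax)\}.\tag{1}$$
For the indicator functions of closed convex sets $C$ and $Q$, it is the least-squares form of the split feasibility problem [9, 10]:
$$\text{find } x\in C \text{ with } \mathcal Ax\in Q.\tag{2}$$

Moudafi and Thakur [16] proposed a weakly convergent method that does not use $\|\mathcal A\|$. Strong convergence can fail even for alternating projections [13], and the usual remedy is to add an anchor. Yao, Postolache, Qin and Yao [22] did this as follows.

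**Algorithm 1.1**

1. Fix an anchor $u$ and a starting point $x_1$.
2. Put $v_n=(I-\mathrm{prox}_{\lambda\psi})\mathcal Ax_n$, $w_n=(I-\mathrm{prox}_{\lambda\varphi})x_n$ and $\theta(x_n)=\mathcal A^*v_n+w_n$.
3. Unless $\theta(x_n)=0$, put
$$x_{n+1}=(1-\beta_n)\big(\alpha_nu+(1-\alpha_n)x_n\big)+\beta_n\Big[x_n-\rho_n\frac{\|v_n\|^2+\|w_n\|^2}{2\|\theta(x_n)\|^2}\theta(x_n)\Big].$$

**Remark 1.1.** The convergence proof in [22] uses that a solution minimizes $\varphi$ and is mapped by $\mathcal A$ to a minimizer of $\psi$. It therefore covers only the consistent case of (1). It gives no rate.

The accelerated method FISTA of Beck and Teboulle [6], which builds on Nesterov [18], treats (1) without this restriction. With backtracking it does not use $\|\mathcal A\|$, and its values converge at the rate $O(1/n^2)$. Its iterates are much harder to analyse. Chambolle and Dossal [11] proved weak convergence after reducing the momentum. For the original parameters, weak convergence was proved only in 2025, by Jang and Ryu [14] and by Boţ, Fadili and Nguyen [8].

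Strong convergence of FISTA for a convex quadratic on a closed affine subspace was obtained in [17] under closedness assumptions, and by Bartz, Bauschke, Gao and Moursi [4] without them. The proof in [4] uses that the iteration map is affine. For the related differential equation with reduced momentum, strong convergence is known under symmetry, interiority or uniform convexity assumptions [1]. In the other direction, Bauschke and Tung [5] showed that FISTA can fail to converge strongly for a quadratic on a closed convex cone. To our knowledge, the question was open even for least squares under finitely many linear inequalities.

We show that FISTA needs no anchor on a large nonlinear class, the functions of *finite type* (Definition 2.1). This class allows arbitrary linear equations, auxiliary variables, and finitely many convex polynomial or $L^p$ inequalities with $1<p<\infty$.

- If the objective is of finite type and has a minimizer, FISTA converges strongly. With the original parameters, its values converge at the rate $o(1/n^2)$ (Theorem 3.1).
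- Suppose also that the step is fixed, and that either the momentum is reduced or the square root of the optimality gap is convex. Then the quadratic variation of the iterates has a bound that does not involve the dimension or the operator (Theorem 3.2).
- Outside this class, acceleration can destroy strong convergence even when the unaccelerated method has it from every starting point (Theorem 3.3).

Several ingredients have precedents. The energy estimates are those of [2, 6, 11]. Flatness conditions like (12) below are assumed in [3]; here one is proved to hold along the iterates. Lemma 2.2(i) is an approximate version of the slack factorization of Yannakakis [21], see also [12]. The conclusion of Lemma 2.3 has the form of the inequality of Kirchheim, Kopecká and Müller [15] for projections onto subspaces of finite dimension or codimension. Projection methods for convex polynomial constraints in $\mathbb R^n$ are studied in [7].

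## 2. Preliminaries

For a convex function $g\colon V\to\mathbb R$ on a real affine space, write
$$J_g(u,v)=g(u)+g(v)-2g\Big(\frac{u+v}2\Big)\ge0.$$

**Definition 2.1.** Let $\kappa\ge4$. The function $g$ is *$\kappa$-doubling* if
$$J_g(u,2v-u)\le\kappa J_g(u,v)\qquad(u,v\in V).$$
A proper convex function $F$ on a Hilbert space $\mathcal H$ is of *type $(r,\kappa)$* if there are an affine space $V$, an affine map $\pi\colon V\to\mathcal H\times\mathbb R$ and $\kappa$-doubling functions $g_1,\dots,g_r$ on $V$ such that
$$\operatorname{epi}F=\pi(\Omega),\qquad \Omega=\{\omega\in V:\ g_1(\omega)\le0,\dots,g_r(\omega)\le0\}.$$
It is of *finite type* if this holds for some $r$ and $\kappa$. The type of a set is that of its indicator function.

The space $V$ carries no topology. Linear equations are absorbed into $V$ and are not counted in $r$. The doubling property is preserved by nonnegative combinations and by affine changes of variable.

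**Lemma 2.1.** (i) *Affine functions and convex quadratics are $4$-doubling. A convex function that is a polynomial of degree at most $d$ on every line is $\kappa$-doubling, with $\kappa$ depending only on $d$. If $1<p<\infty$ and $B\colon V\to L^p$ is affine, then $\|B\cdot\|_p^p$ is $\kappa$-doubling, with $\kappa$ depending only on $p$.*

(ii) *If $\varphi$ and $\psi$ are of types $(r_1,\kappa)$ and $(r_2,\kappa)$, then $\psi_\lambda$ is of type $(r_2+1,\kappa)$ and $\varphi+\psi_\lambda\circ\mathcal A$ is of type $(r_1+r_2+1,\kappa)$.*

*Proof.* (i) For quadratics the defining inequality is an equality with $\kappa=4$. For polynomials put $q(s)=g(v+s(u-v))$. Then
$$J_g(u,2v-u)=\int_{-1}^1(1-|s|)\,|q''(s)|\,ds,\qquad J_g(u,v)=\int_0^1\min\{s,1-s\}\,|q''(s)|\,ds.$$
These are two norms of $q''$ on the space of polynomials of degree at most $d-2$, so they are equivalent.

For $g=|\cdot|^p$ on $\mathbb R$, homogeneity and symmetry allow us to take $u=v+1$. The ratio $J_g(v+1,v-1)/J_g(v+1,v)$ is continuous and tends to $4$ as $|v|\to\infty$, so it is bounded. Integrating the scalar inequality gives the last claim.

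(ii) We have $\operatorname{epi}\psi_\lambda=\operatorname{epi}\psi+\{(h,s):\|h\|^2/(2\lambda)-s\le0\}$, which adds one quadratic constraint. The epigraph of $\varphi+\psi_\lambda\circ\mathcal A$ consists of the points $(x,s_1+s_2)$ with $(x,s_1)\in\operatorname{epi}\varphi$ and $(\mathcal Ax,s_2)\in\operatorname{epi}\psi_\lambda$. This couples the two representations by a linear equation. □

Thus polyhedra, possibly degenerate ellipsoids, sets $\{x:\|Bx\|_p\le\rho\}$, affine subspaces and nonempty finite intersections of these are of finite type. So are finite maxima of convex polynomials restricted to such sets.

**Lemma 2.2.** *Let $F$ be of type $(r,\kappa)$ with $\min F=F(0)=0$. Call $S$ a gap function if $S=F-m\ge0$ for some affine $m\colon\mathcal H\to\mathbb R$.*

(i) *There is a map $\sigma\colon\operatorname{dom}F\to\mathbb R_+^r$ such that every gap function $S$ admits $\mu\in\mathbb R^r_+$ with*
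$$\langle\mu,\sigma(w)\rangle\le S(w)+S(0),\qquad S(w)\le\kappa\langle\mu,\sigma(w)\rangle+2S(0)\qquad(w\in\operatorname{dom}F).\tag{3}$$

(ii) *Let $S_k=F-m_k$ be gap functions with $m_k(w)\to0$ for every $w\in\mathcal H$. Then, for all large $k$,*
$$F(w)\le2\kappa\big(S_k(w)+S_k(0)\big)\qquad(w\in\operatorname{dom}F).$$

*Proof.* We first arrange Slater's condition. If a doubling function is affine on a nondegenerate segment, it is affine on the doubled segment, and hence on the whole line. Every point of the affine hull of the convex set $\Omega$ lies on a line through two points of $\Omega$. So any $g_i$ that vanishes on $\Omega$ vanishes on its affine hull. Replace $V$ by this hull, and replace each such $g_i$ by the constant $-1$. The set $\Omega$ is unchanged. By averaging, we now find $\omega^\circ\in\Omega$ with $g_i(\omega^\circ)<0$ for all $i$.

(i) For each $w\in\operatorname{dom}F$ fix $\omega_w\in\Omega$ with $\pi\omega_w=(w,F(w))$, and put
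$$\sigma^i(w)=-g_i(\omega_w)+J_{g_i}(\omega_w,\omega_0)\ge0.$$
Given $S=F-m$, define $a(\omega)=s-m(x)$, where $\pi\omega=(x,s)$. This affine function is nonnegative on $\Omega$, and $a(\omega_w)=S(w)$. The Lagrange multiplier theorem, which needs only separation in $\mathbb R^{r+1}$, gives $\mu\in\mathbb R_+^r$ with
$$G:=a+\sum_i\mu^ig_i\ge0\quad\text{on }V.\tag{4}$$
We show that every $\mu\in\mathbb R^r_+$ satisfying (4) satisfies (3). The function $G$ is $\kappa$-doubling, $G\le a$ on $\Omega$, and
$$\langle\mu,\sigma(w)\rangle=S(w)-G(\omega_w)+J_G(\omega_w,\omega_0).$$
Since $G\ge0$, we have $J_G(\omega_w,\omega_0)\le G(\omega_w)+S(0)$. This gives the first inequality. Since $G(2\omega_0-\omega_w)\ge0$, we also have
$$G(\omega_w)\le J_G(\omega_w,2\omega_0-\omega_w)+2G(\omega_0)\le\kappa J_G(\omega_w,\omega_0)+2S(0).$$
Adding the nonnegative number $S(w)-G(\omega_w)$ gives the second.

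(ii) Let $\mu_k$ satisfy (4) for $S_k$. Evaluating (4) at $\omega^\circ$ shows that $\{\mu_k\}$ is bounded. Suppose the claim fails along a subsequence, on which we may assume $\mu_k\to\mu$. Passing to the limit pointwise, $\mu$ satisfies (4) for the gap function $F$ itself. Hence $F\le\kappa\langle\mu,\sigma\rangle$ on $\operatorname{dom}F$. For large $k$ in the subsequence, $\mu\le2\mu_k$ coordinatewise. Then $F\le2\kappa\langle\mu_k,\sigma\rangle\le2\kappa(S_k+S_k(0))$, a contradiction. □

The next lemma turns such a factorization into a bound on displacement. For a sequence $\{\ell_h\}$ we write $\ell(i,j)=\sum_{i\le h<j}\ell_h$, and similarly for vectors.

**Lemma 2.3.** *For every integer $r\ge0$ and every $c\ge1$ there is $K=K(r,c)$ with the following property. Let $\xi_0,\dots,\xi_N\in\mathcal H$, $d_{ij}=\|\xi_i-\xi_j\|$, $\ell_h\ge0$ and $\mu_h,\sigma_j\in\mathbb R_+^r$. Suppose that, for $0\le i<j\le N$,*

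(a) $d_{ij}^2\le c\big(\langle\mu(i,j),\sigma_j\rangle+\ell(i,j)\big)$;

(b) $\langle\mu(i,j),\sigma_j\rangle\le c\big(d_{ij}^2+\ell(i,j)\big)$;

(c) $d_{i,i+1}^2\le\ell_i$.

*Then $d_{0N}^2\le K\ell(0,N)$.*

*Proof.* We use induction on $r$. By (a), we may take $K(0,c)=c$. Let $r\ge1$ and $K'=K(r-1,c)$.

Suppose that a coordinate $\nu$ satisfies $\sigma_h^\nu\le s$ for $i\le h\le j$. On this range, (a)–(c) remain true if we delete coordinate $\nu$ and replace $\ell_h$ by $\ell_h+s\mu_h^\nu$. Therefore
$$d_{ij}^2\le K'\big(\ell(i,j)+s\mu^\nu(i,j)\big).\tag{5}$$

Put $d=d_{0N}$ and $\varepsilon=1/(12c)$. We may assume $\ell(0,N)<\varepsilon^2d^2$, since otherwise $K=\varepsilon^{-2}$ suffices. Let $a$ be the least index such that $d_{jN}\le2\varepsilon d$ for all $j\ge a$. Then $a\ge1$, and (c) gives $d_{aN}>\varepsilon d$.

For $a\le j\le N$ we have $d/2\le d_{0j}\le3d/2$ and $d_{aj}\le4\varepsilon d$. So (a) and (b) give
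$$\frac{d^2}{4c}-\varepsilon^2d^2\le\langle\mu(0,j),\sigma_j\rangle\le3cd^2,\qquad\langle\mu(a,j),\sigma_j\rangle\le17c\varepsilon^2d^2.$$
Since $18c\varepsilon^2=1/(8c)$, it follows that
$$\frac{d^2}{8c}\le\langle\mu(0,a),\sigma_j\rangle\le3cd^2\qquad(a\le j\le N).$$
For each $\nu$ with $\mu^\nu(0,a)>0$, put $s_\nu=3cd^2/\mu^\nu(0,a)$. Then $\sigma_j^\nu\le s_\nu$ throughout $[a,N]$. Moreover, each $j\in[a,N]$ has such a coordinate $\nu$ with $\sigma_j^\nu\ge\eta s_\nu$, where $\eta=1/(24c^2r)$. Choose one and call it the colour of $j$.

Define $B_0=0$ and
$$B_q=K'\big(1+c\eta^{-1}(B_{q-1}+3)\big)+B_{q-1}+2.$$
We claim that $d_{ij}^2\le B_q\ell(i,j)$ whenever the indices in $[i,j]\subset[a,N]$ carry at most $q$ colours. This is vacuous for $q=0$. For $q\ge1$, let $\nu$ be the colour of $i$, and let $p<p'$ be consecutive indices of colour $\nu$ in $[i,j]$. The indices strictly between them carry at most $q-1$ colours. By induction on $q$, (c) and the Cauchy–Schwarz inequality,
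$$d_{pp'}^2\le(B_{q-1}+2)\,\ell(p,p').$$
Then (b) yields
$$\eta s_\nu\mu^\nu(p,p')\le c(B_{q-1}+3)\,\ell(p,p').$$
Let $p^*$ be the last index of colour $\nu$ in $[i,j]$. Summing over consecutive pairs and applying (5), we get
$$d_{ip^*}^2\le K'\big(1+c\eta^{-1}(B_{q-1}+3)\big)\ell(i,p^*).$$
As above, $d_{p^*j}^2\le(B_{q-1}+2)\ell(p^*,j)$. The Cauchy–Schwarz inequality now proves the claim.

In particular, $\varepsilon^2d^2\le d_{aN}^2\le B_r\ell(0,N)$. So $K=\varepsilon^{-2}B_r$ works. □

**Lemma 2.4** ([6, Lemma 2.3])**.** *Let $f$ be convex with a Lipschitz gradient, let $F=\varphi+f$ and $\gamma>0$, and let $x=\mathrm{prox}_{\gamma\varphi}(y-\gamma\nabla f(y))$. If*
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\gamma}\|x-y\|^2,\tag{6}$$
*then $2\gamma(F(w)-F(x))\ge\|x-w\|^2-\|y-w\|^2$ for every $w$.*

## 3. Main results

Let $f\colon\mathcal H_1\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Put $F=\varphi+f$, and let $\Gamma$ be its set of minimizers. Problem (1) is the case $f=\psi_\lambda\circ\mathcal A$.

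**Algorithm 3.1** (FISTA with backtracking [6])

1. Choose $y_1=x_0\in\mathcal H_1$, $\gamma_0>0$ and positive numbers $t_n$ with
$$t_1=1,\qquad0\le t_n^2-t_{n-1}^2\le t_n\quad(n\ge2).$$
2. Let $\gamma_n$ be the largest of $\gamma_{n-1},\gamma_{n-1}/2,\gamma_{n-1}/4,\dots$ for which
$$x_n=\mathrm{prox}_{\gamma_n\varphi}\big(y_n-\gamma_n\nabla f(y_n)\big)$$
satisfies (6) with $(x,y,\gamma)=(x_n,y_n,\gamma_n)$.
3. Put $y_{n+1}=x_n+\dfrac{t_n-1}{t_{n+1}}(x_n-x_{n-1})$.

**Remark 3.1.** Inequality (6) holds whenever $\gamma L\le1$. Hence $\gamma_n$ is eventually constant, and it is constant from the start if $\gamma_0L\le1$. The *original parameters* of [6] satisfy $t_n^2-t_{n-1}^2=t_n$, and then $t_n\ge(n+1)/2$. The parameters of [11] are $t_n=(n+a-1)/a$ with $a>2$. The choice $t_n\equiv1$ gives the unaccelerated method.

**Theorem 3.1.** *Suppose that $F$ is of finite type and $\Gamma\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to a point of $\Gamma$, and*
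$$t_n^2\big(F(x_n)-\min F\big)\to0.$$

**Theorem 3.2.** *Suppose that $F$ is of type $(r,\kappa)$, that $\Gamma\neq\emptyset$, and that $\gamma_n$ is constant. Assume one of the following:*

(i) *$t_n^2-t_{n-1}^2\le(1-\vartheta)t_n$ for all $n\ge2$, where $\vartheta\in(0,1]$;*

(ii) *$(F-\min F)^{1/2}$ is convex.*

*Then, for every increasing sequence of indices $p_0<p_1<\cdots$,*
$$\sum_i\|x_{p_{i+1}}-x_{p_i}\|^2\le M\operatorname{dist}(x_0,\Gamma)^2,\tag{7}$$
*where $M$ depends only on $r$, $\kappa$ and, in case* (i)*, $\vartheta$.*

Condition (i) holds for the parameters of [11], with $\vartheta=1-2/a$.

We begin with estimates common to both proofs. Fix $x^\dagger\in\Gamma$ and $n^*\ge1$ such that $\gamma_n=\gamma$ for $n>n^*$. Replace $F$ by $\gamma(F(x^\dagger+\cdot)-\min F)$, translate the iterates by $-x^\dagger$, and renumber so that $n^*$ becomes $0$. The type of $F$ is unchanged. Now $\min F=F(0)=0$, $F(x_0)<\infty$ and $t_0\ge1$.

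Put $z_k=x_{k-1}+t_k(x_k-x_{k-1})$ for $k\ge0$. For $k\ge1$,
$$z_{k-1}=t_ky_k-(t_k-1)x_{k-1},\qquad z_k-z_{k-1}=t_k(x_k-y_k).$$
By Lemma 2.4,
$$S_k(w)=F(w)-F(x_k)+\tfrac12\|y_k-w\|^2-\tfrac12\|x_k-w\|^2$$
is a gap function. It satisfies
$$t_kS_k(w)=t_kF(w)+t_kS_k(0)+\langle z_k-z_{k-1},w\rangle.\tag{8}$$
Define
$$E_k=t_k^2F(x_k)+\tfrac12\|z_k\|^2,\qquad R_k=t_k^2F(x_k)+\tfrac12\|z_k-x_k\|^2,\qquad\Phi=\sum_{k\ge1}t_kF(x_{k-1}).$$
Expanding the squares gives
$$E_{k-1}-E_k=t_kS_k(0)+t_k(t_k-1)S_k(x_{k-1})+\delta_kF(x_{k-1}),\tag{9}$$
where $\delta_k=t_k-(t_k^2-t_{k-1}^2)\ge0$. All three terms on the right are nonnegative.

**Lemma 3.1.** *In this normalization, let $F$ be of type $(r,\kappa)$ and suppose that $\Phi<\infty$. Then $R_k\to0$, and for all $0\le p_0<p_1<\cdots$,*
$$\sum_i\|x_{p_{i+1}}-x_{p_i}\|^2\le48\big(1+K(r,12\kappa)\big)(E_0+R_0+\Phi).$$

*Proof.* For $k\ge1$ put $W_k=F(x_k)+\frac12\|x_k-x_{k-1}\|^2$. The inequality $S_k(x_{k-1})\ge0$ reads
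$$W_k\le F(x_{k-1})+\tfrac12\|y_k-x_{k-1}\|^2.$$
Since the momentum coefficients lie in $[0,1]$, the sequence $\{W_k\}$ is nonincreasing. Multiply the inequality by $t_k^2$, and use $t_k(y_k-x_{k-1})=z_{k-1}-x_{k-1}$ and $z_k-x_k=(t_k-1)(x_k-x_{k-1})$. This gives
$$R_k+\tfrac12t_k\|x_k-x_{k-1}\|^2\le t_k^2W_k\le R_{k-1}+t_kF(x_{k-1}).\tag{10}$$
Summing, and using $t_k\le t_{k+1}$, we obtain $\sum_{k\ge1}t_kW_k\le R_0+2\Phi$.

Next we divide the indices into blocks. Let $n_0=0$, and let $n_{j+1}$ be the first $m>n_j$ with $\sum_{n_j<k\le m}t_k\ge t_{n_j}^2$. For $n=n_j$ and $m=n_{j+1}$ we have
$$t_m^2\le t_n^2+\sum_{n<k\le m}t_k\le2\sum_{n<k\le m}t_k,\qquad\sum_{n<k\le m}\frac1{t_k}\le\frac1{t_n^2}\sum_{n<k<m}t_k+1\le2.$$
By (10), the monotonicity of $W_k$ and the Cauchy–Schwarz inequality,
$$R_m\le2\sum_{n<k\le m}t_kW_k,\qquad\|x_a-x_b\|^2\le4\sum_{a<k\le b}t_kW_k\quad(n\le a<b\le m).\tag{11}$$
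Put
$$\ell_j=4\sum_{n_j<k\le n_{j+1}}t_kW_k+(E_{n_j}-E_{n_{j+1}})+R_{n_j}+R_{n_{j+1}}.$$
Then
$$\sum_j\ell_j\le E_0+R_0+8\sum_kt_kW_k\le16(E_0+R_0+\Phi).$$
In particular $R_{n_j}\to0$. By (10) and $\Phi<\infty$, it follows that $R_k\to0$.

Now take any $i<j$, and write $n=n_i$, $m=n_j$, $d=\|x_n-x_m\|$ and $\ell=\ell(i,j)$. In this paragraph, sums over $k$ run over $n<k\le m$. Put $U=\sum t_kS_k(x_m)$. We sum (8) with $w=x_m$ and use
$$\langle z_m-z_n,x_m\rangle=\tfrac12\|z_n-x_m\|^2-R_m+t_n^2F(x_n)-(E_n-E_m).$$
The result is
$$U=\Big(\sum t_k\Big)F(x_m)+\Big[\sum t_kS_k(0)-(E_n-E_m)\Big]+t_n^2F(x_n)+\tfrac12\|z_n-x_m\|^2-R_m.$$
The first term lies between $0$ and $\sum t_kW_k$, because $F(x_m)\le W_m\le W_k$. By (9), the bracket lies between $-(E_n-E_m)$ and $0$. Finally,
$$\tfrac14d^2-\tfrac12\|z_n-x_n\|^2\le\tfrac12\|z_n-x_m\|^2\le d^2+\|z_n-x_n\|^2.$$
Therefore
$$\tfrac14d^2-\ell\le U\le d^2+2\ell.$$

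Let $\sigma$ be the map of Lemma 2.2(i), and let $\hat\mu_k$ be the vector it assigns to $S_k$. Put
$$\mu_h=\sum_{n_h<k\le n_{h+1}}t_k\hat\mu_k,\qquad\sigma_j=\sigma(x_{n_j}),\qquad P=\langle\mu(i,j),\sigma_j\rangle.$$
Since $\sum_{n<k\le m}t_kS_k(0)\le\ell$, the inequalities (3) give $P\le U+\ell$ and $U\le\kappa P+2\ell$. Hence
$$P\le d^2+3\ell,\qquad d^2\le4\kappa P+12\ell.$$
Together with (11), these are the hypotheses of Lemma 2.3 for the points $\xi_j=x_{n_j}$, with $c=12\kappa$. They hold on every range of indices. So, with $K=K(r,12\kappa)$,
$$\|x_{n_i}-x_{n_j}\|^2\le K\ell(i,j)\qquad(i<j).$$

For arbitrary $a<b$, split $[a,b]$ at the first and last block endpoints that it contains, if any. The last inequality and (11) give
$$\|x_a-x_b\|^2\le12\sum_{a<k\le b}t_kW_k+3K\sum_{j:\,[n_j,n_{j+1}]\subset[a,b]}\ell_j.$$
Summing over the intervals $[p_i,p_{i+1}]$ gives at most $3(1+K)\sum_j\ell_j$, as required. □

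It remains to bound $\Phi$. For the original parameters $\delta_k=0$, so (9) alone does not do this. Suppose, however, that for some $k$ and some $C_0\ge1$,
$$F(w)\le C_0\big(S_k(w)+S_k(0)\big)\qquad(w\in\operatorname{dom}F).\tag{12}$$
Take $w=x_{k-1}$ and multiply by $b_k=\min\{t_k,t_k(t_k-1)\}$. By (9),
$$(b_k+\delta_k)F(x_{k-1})\le C_0(E_{k-1}-E_k).$$
The conditions on $\{t_n\}$ give $t_k\le t_{k-1}+1\le2t_{k-1}^2$, so $b_k+\delta_k\ge\min\{t_k,t_{k-1}^2\}\ge t_k/2$. Thus (12) implies
$$t_kF(x_{k-1})\le2C_0(E_{k-1}-E_k).\tag{13}$$

*Proof of Theorem 3.1.* If $\{t_k\}$ is bounded, then $t_k^2-t_{k-1}^2\to0$. So $\delta_k\ge t_k/2$ for large $k$, and (9) gives $\Phi<\infty$.

Suppose that $t_k\to\infty$. By (9), the sequence $\{z_k\}$ is bounded and $S_k(0)\to0$. By (8), for every $w$ the affine function $m_k=F-S_k$ satisfies
$$m_k(w)=-S_k(0)-t_k^{-1}\langle z_k-z_{k-1},w\rangle\to0.$$
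Lemma 2.2(ii) now gives (12), with $C_0=2\kappa$, for all large $k$. By (13), again $\Phi<\infty$.

Lemma 3.1 therefore applies. A sequence that is not Cauchy has infinitely many disjoint increments of a fixed positive size, which the lemma excludes. So $\{x_k\}$ converges strongly. Also $t_k^2F(x_k)\le R_k\to0$. By lower semicontinuity, the limit minimizes $F$. □

*Proof of Theorem 3.2.* Take $x^\dagger=\mathrm{proj}_\Gamma(x_0)$ and $n^*=1$, and put $D=\|x_0-x^\dagger\|$ in the original numbering. Since $t_1=1$, Lemma 2.4 shows that after renumbering $R_0\le E_0\le D^2/2$. It also shows that the first step of the algorithm has length at most $2D$.

In case (i), $\delta_k\ge\vartheta t_k$, so (9) gives $\Phi\le E_0/\vartheta$. In case (ii), $F(w/2)\le F(w)/4$. Since $S_k-F$ is affine,
$$0\le S_k(w/2)\le\tfrac12\big(S_k(w)+S_k(0)\big)-\tfrac14F(w).$$
This is (12) with $C_0=2$ for every $k$, so $\Phi\le4E_0$ by (13). In both cases, (7) follows from Lemma 3.1 and the bound on the first step. □

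**Remark 3.2.** By (7), the iterates move a distance $\varepsilon$ or more on at most $M\operatorname{dist}(x_0,\Gamma)^2/\varepsilon^2$ non-overlapping index intervals. We do not identify the limit or give a rate for the distance to it, and our constant $M$ grows very quickly with $r$. We have not proved (7) for the original parameters without condition (ii).

In the example of [5], the unaccelerated method also fails to converge strongly. The next result shows that acceleration alone can cause the failure. It uses an infinite version of the nearly isotonic penalty of [20]. We write $x(i)$ for the coordinates of $x\in\ell^2$ and $e_i$ for the unit vectors.

**Theorem 3.3.** *There is a summable sequence $b_i>0$ such that, for $f=0$, $\gamma_0=1$ and*
$$\varphi(x)=\sum_{i\ge1}b_i\max\{x(i)-x(i+1),0\}\qquad(x\in\ell^2),$$
*the following hold.*

(i) *With $t_n\equiv1$, Algorithm 3.1 converges strongly from every starting point.*

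(ii) *With the original parameters, it does not converge strongly from $x_0=(1,-\frac12,-\frac13,-\frac14,\dots)$.*

*Proof.* The function $\varphi$ is the support function of the compact convex set $\{\sum_iu_i(e_i-e_{i+1}):0\le u_i\le b_i\}$. Hence $x=\mathrm{prox}_\varphi y$ exactly when
$$x=y-\sum_iu_i(e_i-e_{i+1}),\qquad u_i\in[0,b_i],\tag{14}$$
with $u_i=b_i$ if $x(i)>x(i+1)$ and $u_i=0$ if $x(i)<x(i+1)$. The minimizers of $\varphi$ are the nondecreasing sequences in $\ell^2$, and these are nonpositive.

(i) This part holds for any summable weights. The iteration is the proximal point method, which converges weakly to a minimizer [19]. As $\mathrm{prox}_\varphi$ is nonexpansive, it suffices to treat starting points supported in some $\{1,\dots,N\}$.

If $x(i)<x(i+1)$ in (14), then $u_i=0$, so $y(i)\le x(i)<x(i+1)\le y(i+1)$. Thus an inequality $x_n(i)\ge x_n(i+1)$ persists for all later $n$. The tail $(x_n(i))_{i>N}$ is therefore nonincreasing and nonnegative. Its sum is bounded in $n$, because (14) preserves the sum of all coordinates. Weak convergence to a nonpositive sequence gives $x_n(N+1)\to0$. Hence
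$$\sum_{i>N}x_n(i)^2\le x_n(N+1)\sum_{i>N}x_n(i)\to0.$$
The first $N$ coordinates converge, so the convergence is strong.

(ii) We return to the original numbering, with $z_0=x_0$. Put $T_k=t_k^2$ and $T_0=0$. Then
$$T_k=T_{k-1}+t_k,\qquad T_kx_k=T_{k-1}x_{k-1}+t_kz_k,\qquad z_k=z_{k-1}+t_k(x_k-y_k).\tag{15}$$
Let $\varphi_m$ be the sum of the terms of $\varphi$ with $i<m$. Adding a convex $\varepsilon$-Lipschitz function changes a proximity operator by at most $\varepsilon$. So any fixed number of iterates changes little when small terms are added.

We choose the weights inductively so that, for $\varphi_m$, the sequence $z_k$ is eventually equal to a point $\zeta$ with
$$\zeta(1)<\dots<\zeta(m-1)<-\frac1{m+1},\qquad\zeta(m)>\frac12,\qquad\zeta(i)=-\frac1i\quad(i>m).\tag{16}$$
By (15), $x_k\to\zeta$ in that case. For $m=1$ the first condition is empty, and $\zeta=x_0$.

Assume (16) for $m$. Let $\zeta'$ be $\zeta$ with coordinates $m$ and $m+1$ exchanged. It satisfies (16) for $m+1$. Both points lie in the open convex set $O=\{x:x(1)<\dots<x(m)\}$. Fix $k_0\ge1$ such that, for $\varphi_m$, we have $z_{k_0}=\zeta$, $x_{k_0}\in O$ and $x_{k_0}(m)>x_{k_0}(m+1)$.

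Write $b=b_m$, and let $b\to0$. Run the algorithm for $\varphi_{m+1}$ up to time $k_0$, which changes this state by $o(1)$. From then on, run it with only the $m$-th term of $\varphi$. Put
$$X_k=x_k(m)-x_k(m+1),\qquad Z_k=z_k(m)-z_k(m+1),\qquad D=\zeta(m)-\zeta(m+1)>0.$$
The point $z_k$ moves only in the direction $e_{m+1}-e_m$. Each step decreases $Z_k$ by at most $2bt_k$, and by exactly this amount if $X_k>0$. So there is a first $k_1>k_0$ with $X_{k_1}\le0$, and $k_1\to\infty$ as $b\to0$.

Since $\sum_{i\le k}t_iT_i=\frac12T_k^2+O(t_kT_k)$, (15) gives, for $k_0<k\le k_1$,
$$Z_k=Z_{k_0}-2bT_k+O(bt_k),\qquad X_k=Z_{k_0}-bT_k+O(bt_k+1/T_k).$$
The implied constants do not depend on $b$ or $k$. Taking $k=k_1-1$ and $k=k_1$ shows that $bT_{k_1}\to D$. Hence $Z_{k_1}\to-D$, that is, $z_{k_1}\to\zeta'$.

For small $b$ we thus have $X_{k_1}\le0$ and $Z_{k_1}<0$. Inductively, every later $y_k$ satisfies $y_k(m)<y_k(m+1)$. So $x_k=y_k$ and $z_k=z_{k_1}$ for all $k>k_1$.

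All $z_k$ with $k\ge k_0$ lie on the segment $[z_{k_0},z_{k_1}]$, which is contained in $O$ for small $b$. By (15), all $x_k$ with $k\ge k_0$ also lie in $O$, where $\varphi_m$ vanishes. Our sequence is therefore the true sequence for $\varphi_{m+1}$. Coordinates beyond $m+1$ never move. Thus (16) holds for $m+1$ whenever $b_m$ is small enough.

At stage $m$, choose a time $q_m\ge m$ at which the iterate for $\varphi_m$ has $m$-th coordinate greater than $1/2$. Require the later weights to be summable and so small that they change this iterate by less than $1/4$. Then the iterates for $\varphi$ satisfy $x_{q_m}(m)>1/4$ for every $m$. No strongly convergent sequence in $\ell^2$ has this property. □

We finish by returning to problems (1) and (2).

**Corollary 3.1.** *Let $\varphi$ and $\psi$ be of finite type, and suppose that* (1) *has a solution. Apply Algorithm 3.1 with the original parameters and $f=\psi_\lambda\circ\mathcal A$, so that*
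$$x_n=\mathrm{prox}_{\gamma_n\varphi}\big(y_n-\gamma_n\lambda^{-1}\mathcal A^*(I-\mathrm{prox}_{\lambda\psi})\mathcal Ay_n\big).$$
*Then $\{x_n\}$ converges strongly to a solution of* (1)*, and the error in the objective is $o(1/n^2)$.*

*Proof.* Combine Lemma 2.1(ii) and Theorem 3.1. □

**Remark 3.3.** In the consistent case treated in [22], the solutions of (1) are also the minimizers of $\varphi_\lambda+\psi_\lambda\circ\mathcal A$. This function is smooth, with gradient $\theta/\lambda$, and it is of finite type when $\varphi$ and $\psi$ are. Theorem 3.1 then gives strong convergence of the accelerated iteration $x_n=y_n-\gamma_n\lambda^{-1}\theta(y_n)$. It uses the same two proximity operators as Algorithm 1.1 and no anchor.

**Corollary 3.2.** *Let $C$ and $Q$ be closed convex sets of types $(r_1,\kappa)$ and $(r_2,\kappa)$, and suppose that* (2) *has a solution. Apply Algorithm 3.1 with the original parameters, the indicator function of $C$ as $\varphi$, and $f=\frac12\operatorname{dist}(\mathcal A\cdot,Q)^2$, so that*
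$$x_n=\mathrm{proj}_C\big(y_n-\gamma_n\mathcal A^*(I-\mathrm{proj}_Q)\mathcal Ay_n\big).$$
*Then $\{x_n\}$ converges strongly to a solution of* (2)*, and $\operatorname{dist}(\mathcal Ax_n,Q)=o(1/n)$. If $\gamma_0\|\mathcal A\|^2\le1$, then* (7) *holds with $M$ depending only on $r_1+r_2$ and $\kappa$.*

*Proof.* Here $\min F=0$. The function $F^{1/2}$ equals $\operatorname{dist}(\mathcal A\cdot,Q)/\sqrt2$ on $C$ and $+\infty$ elsewhere, so it is convex. Apply Corollary 3.1 and Theorem 3.2(ii). □

## REFERENCES

[1] H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168(2018), 123–175.

[2] H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, SIAM J. Optim. 26(2016), 1824–1834.

[3] J.-F. Aujol, C. Dossal, A. Rondepierre, Optimal convergence rates for Nesterov acceleration, SIAM J. Optim. 29(2019), 3131–3153.

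[4] S. Bartz, H.H. Bauschke, Y. Gao, W.M. Moursi, Strong convergence of FISTA for affinely constrained convex quadratic minimization, arXiv:2604.01636 (2026).

[5] H.H. Bauschke, T.T. Tung, FISTA converges only weakly, arXiv:2612.10287 (2026).

[6] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2(2009), 183–202.

[7] J.M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24(2014), 498–527.

[8] R.I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715 (2025).

[9] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18(2002), 441–453.

[10] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8(1994), 221–239.

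[11] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl. 166(2015), 968–982.

[12] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38(2013), 248–264.

[13] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57(2004), 35–61.

[14] U. Jang, E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513 (2025).

[15] B. Kirchheim, E. Kopecká, S. Müller, Do projections stay close together?, J. Math. Anal. Appl. 350(2009), 859–871.

[16] A. Moudafi, B.S. Thakur, Solving proximal split feasibility problems without prior knowledge of operator norms, Optim. Lett. 8(2014), 2099–2110.

[17] W.M. Moursi, A. Naguib, V. Pavlovic, S.A. Vavasis, Accelerated proximal gradient methods in the affine-quadratic case: strong convergence and limit identification, arXiv:2511.06560 (2025).

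[18] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Dokl. Akad. Nauk SSSR 269(1983), 543–547.

[19] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14(1976), 877–898.

[20] R.J. Tibshirani, H. Hoefling, R. Tibshirani, Nearly-isotonic regression, Technometrics 53(2011), 54–61.

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43(1991), 441–466.

[22] Y. Yao, M. Postolache, X. Qin, J.-C. Yao, Iterative algorithms for the proximal split feasibility problem, U.P.B. Sci. Bull. Ser. A 80(2018), no. 3.
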